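# A Forest Formula for Exact Local Inference in Directed Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local sampler draws one variable of a large graphical model from its exact marginal while reading, on average, a constant-size part of the model. For undirected models of bounded degree, such samplers exist when influence decays under every conditioning. For Bayesian networks and steady states of networked Markov chains, the natural hypothesis is Dobrushin's: the influences of a node's parents sum to at most $\alpha<1$. This does not control conditioned laws, and known exact samplers need much weaker interactions or slowly growing neighborhoods. We show that Dobrushin's condition, or its weighted form, suffices. In a network of bounded in-degree, any node whose kernel has bounded likelihood ratios can be sampled exactly in constant expected time. For softmax networks the time is also independent of the in-degree. The threshold $\alpha=1$ is sharp. The proof expresses the bias of $\kappa$-hop truncation as a signed sum over forests of influence paths, which a subcritical branching process can sample. At bounded in-degree, the same formula computes marginals to accuracy $\eta$ deterministically in time $\mathrm{poly}(1/\eta)$, and with randomness in time $O(\eta^{-2+\delta})$.

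**Keywords:** Bayesian networks, perfect sampling, local algorithms

## 1 Introduction

A query to a Bayesian network usually concerns a few variables, but ancestral sampling pays for all their ancestors. When the network describes the steady state of a dynamical system, there are infinitely many. The usual remedy is to ignore ancestors more than $\kappa$ hops away. If each node has $\Delta$ parents whose influences sum to $\alpha<1$, this costs $\Delta^\kappa$ and leaves a bias of order $\alpha^\kappa$. We ask whether the bias can be removed entirely at constant expected cost.

Chen et al. (2026) raised the corresponding question for undirected models, and two recent papers answer it at bounded degree (arXiv:2612.19537, arXiv:2612.31093). For directed models it has, to our knowledge, remained open, and neither existing route reaches it. The undirected samplers need influence to decay after arbitrary variables are conditioned on. In a Bayesian network this can fail for arbitrarily small $\alpha$. Classical perfect simulation instead asks that each update read fewer than one parent on average. A kernel of total influence $\alpha$ can require $\Omega(\alpha\sqrt\Delta)$ reads, so that route needs $\alpha=O(\Delta^{-1/2})$ in general. Appendix E gives both examples.

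We start from an idea that Chakraborty, Rege, Monteleoni and Chen (2026) use to study value functions in multi-agent reinforcement learning. They bound the effect of a distant perturbation by a sum over paths, weighted by an influence matrix. A spectral condition makes the long paths negligible, and their total weight bounds the truncation error.

Our first result (Proposition 1) turns this path bound into an identity. Each path contributes its weight times a difference of two expectations, taken in networks whose kernels are altered only along that path. A path of length $\ell$ has exponentially small weight but at most $\Delta\ell$ inputs. We can therefore truncate around the path and expand the new error in the same way. Our second result (Theorem 2) is the resulting sum over forests.

Section 4 shows that a dense softmax kernel is an exact mixture of sparse kernels that are still contractive. Section 5 samples the forests and proves the main result, Theorem 5: exact local sampling in constant expected time for every $\alpha<1$. It applies to steady states of networked MDPs and to dense Ising models. For every $\alpha>1$, the cost can be polynomial in the size of the network.

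**Related work.** Backward simulation under high-noise conditions is developed by Häggström and Steif (2000) and Galves, Löcherbach and Orlandi (2010). Coupling from the past for cellular automata (Bušić, Mairesse and Marcovici, 2013) and randomized truncation (Glynn and Rhee, 2014) examine whole neighborhoods, so they give constant cost only when neighborhoods grow slowly enough. Local samplers for spin systems go back to Anand and Jerrum (2022). Appendix A gives more detail and credits the tools we borrow.

## 2 Setup and preliminaries

A Bayesian network has nodes $1,\dots,n$ in topological order. Node $v$ has a parent set $\mathrm{pa}(v)$ of size $D_v$, and its state $X_v\in[q]$ is drawn from a kernel $P_v(\cdot\mid X_{\mathrm{pa}(v)})$. We call state $1$ the default state. No bound on out-degree or depth is assumed.

**Influence.** For $u\in\mathrm{pa}(v)$, let $C_{vu}$ be a given upper bound on $\mathrm{TV}(P_v(\cdot\mid x),P_v(\cdot\mid x'))$ over inputs that differ only at $u$. The other entries of $C$ are zero.

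**Assumption 1.** There are $\alpha\in(0,1)$ and weights $w_v\in[1,K]$ with $\sum_u C_{vu}w_u\le\alpha w_v$ for every $v$. We write $g=1-\alpha$.

The case $K=1$ is Dobrushin's condition. In general the assumption gives $\|C^t\|_\infty\le K\alpha^t$. Conversely, suppose $\|C^t\|_\infty\le K_0\lambda^t$ for all $t$, with $\lambda<\alpha$. Then $w=\sum_{t<T}\alpha^{-t}C^t\mathbf 1$ satisfies the assumption once $K_0\lambda^T\le\alpha^T$. These weights are bounded and locally computable.

**Queries.** A query to $v$ returns its parents, its kernel, its row of $C$, and the weights of $v$ and its parents. Real arithmetic, evaluation of a kernel entry, elementary random draws and dictionary operations have unit cost. *Bounded in-degree* means $D_v\le\Delta$ for all $v$, with $\Delta\ge2$.

**Readout.** Fix a set $A$ of $k\ge1$ nodes and a function $f:[q]^A\to\mathbb R$. We add a node $\star$ with label $n+1$ and parent set $A$, which records the values it reads. Thus $D_\star=k$.

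## 3 Signed paths and exact locality

This section replaces the usual bound on truncation bias by an exact expansion. The proofs are in Appendix B.

A *signed path* $\gamma$ is a directed path $u_\ell\to\dots\to u_1\to u_0$ with $\ell\ge1$, together with a sign $\sigma(\gamma)\in\{+,-\}$. Its *nodes* are $u_1,\dots,u_\ell$, its *origin* is $u_\ell$, and it is *attached* to $u_0$. Its weight is
$$c(\gamma)=\prod_{j=1}^{\ell-1}C_{u_ju_{j+1}}.$$
We consider only paths of positive weight.

A *forest* $F$ is a set of signed paths with disjoint nodes, each attached to $\star$ or to a node of another path. Its *anchors* are $\star$ and the nodes of its paths. We write $|F|$ for the number of path nodes, and $c(F)$ and $\sigma(F)$ for the products of the weights and signs.

**Split networks.** A forest $F$ and a set $R$ of nodes outside $F$ define a new Bayesian network. Below, $y$ denotes the single values that a node reads from its parents.

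1. A node in $R$ is *reset*: it holds the default state. A node $v$ outside $F\cup R$ draws its state from $P_v(\cdot\mid y)$.
2. A path node $u_j$ holds a pair $(Z^+,Z^-)\in[q]^2$. Its children with labels below $u_{j-1}$ read $Z^+$, and those with labels above $u_{j-1}$ read $Z^-$. The child $u_{j-1}$ reads both values if $j\ge2$, and reads $Z^{\sigma(\gamma)}$ if $j=1$.
3. An origin $v$ draws $Z_v^+$ from $P_v(\cdot\mid y)$ and sets $Z_v^-=1$.
4. Any other path node $v$, with predecessor $u$ on its path, forms the signed vector $d=P_v(\cdot\mid Z_u^+,y)-P_v(\cdot\mid Z_u^-,y)$. It draws $Z_v^+$ and $Z_v^-$ independently from
$$\rho^\pm=\frac{d_\pm}{C_{vu}}+\Big(1-\frac{\|d_+\|_1}{C_{vu}}\Big)\delta_1 .$$

Here $d_\pm$ are the positive and negative parts of $d$. Since $\|d_+\|_1=\|d_-\|_1\le C_{vu}$, both $\rho^\pm$ are probability vectors, and
$$d=C_{vu}(\rho^+-\rho^-).\tag{1}$$
Let $V(F,R)$ be the expectation of $f$ at the values read by $\star$. In particular, $V(\emptyset,\emptyset)=\mathbb Ef(X_A)$.

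**Proposition 1 (Path identity).** Let $i$ be a node outside $F$ that is larger than every node of $R$. Then
$$V(F,R)-V(F,R\cup\{i\})=\sum_\gamma\sigma(\gamma)\,c(\gamma)\,V(F\cup\{\gamma\},R).$$
The sum is over signed paths that have origin $i$, have no node in $F$, and are attached to an anchor of $F$.

The proof switches the children of $i$ from one value to the other, one child at a time, and passes each difference down an edge using (1).

**A three-node example.** Let node $1$ be the only parent of nodes $2$ and $3$, and let $A=\{2,3\}$. Resetting node $1$ affects $\star$ along two routes. On the route through node $2$, node $3$ reads the default value. On the route through node $3$, node $2$ reads the true value. The two differences telescope to the full effect, although the routes share an ancestor. If $0\le f\le1$, taking absolute values gives the familiar bound $C_{21}+C_{31}$.

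We now apply the identity repeatedly. Give every node $v$, including $\star$, an integer radius $\kappa_v\ge1$. A node $u$ is *kept* by $F$ if it has a directed path of at most $\kappa_v$ edges to an anchor $v$, where $v$ is $\star$ or lies on a path whose origin is smaller than $u$. Let $R_F$ be the set of nodes that are neither on $F$ nor kept.

A forest is *admissible* if none of its origins is kept, and each path is attached to $\star$ or to a path with a smaller origin. In an admissible forest, a path attached to $v$ therefore has more than $\kappa_v$ nodes.

**Theorem 2 (Forest formula).** For every finite Bayesian network and every choice of radii,
$$\mathbb Ef(X_A)=\sum_{F\text{ admissible}}\sigma(F)\,c(F)\,V(F,R_F).$$

The empty forest contributes the $\kappa_\star$-hop truncation. Every other term can be simulated near its forest, because all remaining nodes are reset. No term involves a conditioned law. Only path nodes can receive further paths, so enlarging the radii increases the simulation cost without increasing the branching.

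## 4 Removing the in-degree via softmax temperature

A single hop may already be too expensive in a dense network. For softmax kernels, subsampling the parents removes this cost without introducing bias.

**Setup.** A *softmax network* at temperature $\tau$ has kernels
$$P_v(\cdot\mid x)=\mathrm{softmax}\Big(\tfrac1\tau\Big(h_v+\sum_uW_{vu}(x_u)\Big)\Big),\qquad h_v,\ W_{vu}(a)\in\mathbb R^q .$$
Let $L_{vu}$ bound both $\|W_{vu}(a)-W_{vu}(a')\|_\infty$ and $\|W_{vu}(a)\|_\infty$. The second bound follows from the first once $W_{vu}(1)$ is absorbed into $h_v$. We use the inequality
$$\mathrm{TV}(\mathrm{softmax}(y),\mathrm{softmax}(y'))\le\tfrac12\|y-y'\|_\infty\tag{2}$$
from Chakraborty et al. (2026, Appendix C). It allows us to take $C_{vu}=L_{vu}/(2\tau)$, which we always do for softmax networks.

For these networks we do not read whole parent lists. We assume constant-time access to $h_v$, $w_v$ and $S_v=\sum_uL_{vu}w_u$. We also assume that a parent $u$ can be drawn with probability $L_{vu}w_u/S_v$, along with its parameters, in constant time. Alias tables provide this access.

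**Lemma 3 (Sparse mixtures).** In a softmax network satisfying Assumption 1, each $P_v$ is the mean of a random kernel $P_v^\omega$ with these properties.

1. Every draw has explicit influence bounds with $\sum_uC^\omega_{vu}w_u\le\frac{1+\alpha}2w_v$.
2. Every moment of its number of parents is bounded in terms of $\alpha$, $K$ and the order of the moment. Drawing and evaluating it take expected time $O_{\alpha,K}(q)$.
3. Every draw satisfies $P_v^\omega(a\mid x)\ge\frac13e^{-8K}P_v^\omega(a\mid x')$ for all $a,x,x'$.

The random kernel is the softmax of a subsampled logit plus a small term that cancels the subsampling bias. Appendix C gives the construction.

## 5 A local sampler and its consequences

We now sample the terms of Theorem 2. Fix $\varepsilon\in(0,1]$ and set
$$\theta=\min\{g/4,\ \log(1+\varepsilon)\},\qquad \kappa_v=\Big\lceil\frac4g\log\frac{32K\max(D_v,1)}{\theta g^2}\Big\rceil .$$

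**Phase 1: growing a forest.** A *proposal* at $v$ picks a length $\ell>\kappa_v$ with probability
$$p_\ell=2D_vK\alpha^{\ell-1}e^{2\theta\ell}/\theta .$$
It picks a uniform sign and a uniform parent $u_1$ of $v$, and continues with probability $w_{u_1}/K$. From $u_j$ it moves to a parent $u$ with probability $C_{u_ju}w_u/(\alpha w_{u_j})$. On reaching $u_\ell$, it accepts the path with probability $1/w_{u_\ell}$. At every step, the unused probability means that the proposal *fails*.

**Phase 2: simulation.** Given the paths, we list the ancestors within distance $\kappa_v$ of each anchor $v$. These lists determine admissibility and the kept nodes. We then simulate the split network by memoized recursion from $\star$.

> **Algorithm 1 (Signed local sample).**
> 1. Simulate $(\emptyset,R_\emptyset)$, and let $x$ be the readout.
> 2. Make a $\mathrm{Poisson}(\theta)$ number of proposals at $\star$, conditioned to be positive. Recursively make an independent $\mathrm{Poisson}(\theta)$ number at each node of each accepted path.
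> 3. If a proposal fails, or the paths do not form an admissible forest $F$, return $(x,x,0)$.
> 4. Independently simulate $(F,R_F)$, with readout $x'$. Return $(x,x',z)$, where $z=(e^\theta-1)\,\sigma(F)\,e^{-\theta|F|}$.

**Theorem 4 (Signed samples).** Under Assumption 1, the output satisfies $|z|\le\varepsilon$ and, for every $f$,
$$\mathbb E\big[(1-z)f(x)+zf(x')\big]=\mathbb Ef(X_A).$$
At bounded in-degree, the expected running time is at most $q\,\big(k\Delta K/(\varepsilon g)\big)^{O(\log\Delta/g)}$.

A sufficiently small negative weight can be absorbed by the kernel of the node we want to sample. This gives the main result.

**Theorem 5 (Exact local sampling).** Suppose Assumption 1 holds, and let $v$ be a node.

1. Suppose the in-degree is bounded, and $P_v(a\mid x)\ge bP_v(a\mid x')$ for some $b>0$ and all $a,x,x'$. Then $X_v$ can be sampled exactly in expected time $q\,(\Delta K/(bg))^{O(\log\Delta/g)}$.
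2. In a softmax network of any in-degree, $X_v$ can be sampled exactly in expected time $O_{\alpha,K}(q)$.

Neither bound depends on $n$. The ratio condition concerns only the target node, so the other kernels may have zeros.

**Corollary 6 (Local inference).** Suppose Assumption 1 holds at bounded in-degree, and treat $\alpha,K,\Delta,q,k$ as constants. Let $0\le f\le1$ and $\eta\in(0,1)$.

1. A deterministic algorithm computes $\mathbb Ef(X_A)$ to within $\eta$ in time $\mathrm{poly}(1/\eta)$.
2. For a constant $\delta>0$, an unbiased estimate with standard deviation at most $\eta$ can be computed in expected time $O(\eta^{-2+\delta})$.
3. Given at most $k$ query and evidence nodes whose kernel entries are at least $b>0$, the posterior of the query nodes can be sampled exactly in expected time $O_b(1)$.

For comparison, summing over all states of a $\kappa$-hop truncation can take time $\exp(\mathrm{poly}(1/\eta))$.

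**Steady states.** Consider a Markov chain with finitely many coordinates, each updated from its own kernel. Unrolling it over times $t\le0$ gives a Bayesian network with an infinite past. The chain need not be reversible, and its stationary density need not be known.

One example is a networked MDP with factorized transitions under a product policy $\pi$. Let $E^{\mathrm s}$ and $E^{\mathrm a}$ contain the total variation influences of states and actions on next states. Let $\Pi$ contain the influences of states on actions. Rows index the variable being influenced. The certificate of Chakraborty et al. (2026) is $\rho(H^\pi)<1$, where $H^\pi=E^{\mathrm s}+E^{\mathrm a}\Pi$. For $\lambda\in(\rho(H^\pi),1)$, the vector $w=(I-H^\pi/\lambda)^{-1}\mathbf 1$ satisfies $w\ge\mathbf 1$ and $H^\pi w\le\lambda w$.

**Corollary 7 (Steady states).** Theorems 4 and 5 and Corollary 6 hold for the stationary law of any such chain whose unrolled network satisfies their hypotheses. In particular:

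1. Suppose each transition kernel and each agent's policy reads at most $\Delta$ variables, and $H^\pi w\le\lambda w$ with $\lambda<1$ and $1\le w_i\le K_0$. Then Assumption 1 holds with $\alpha=(3+\lambda)/4$ and $K=4\Delta^2K_0/(1-\lambda)$.
2. Consider an Ising model $\mu(x)\propto\exp(\sum_vh_vx_v+\sum_{u<v}J_{uv}x_ux_v)$ with $\max_v\sum_u|J_{uv}|\le\alpha<1$. With the access of Section 4, any one spin can be sampled exactly in expected time $O_\alpha(1)$, whatever the degrees and fields.

In the first case, suppose the reward is an average of bounded local rewards. Choosing an agent uniformly and applying Theorem 4 gives a bounded unbiased estimate of the long-run average reward. Its cost depends on the system only through $q,\Delta,\lambda$ and $K_0$.

**What cannot be improved.** The threshold in Theorem 5 is sharp, and general kernels do not admit a bound independent of the in-degree.

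**Proposition 8 (Lower bounds).**

1. For every $\alpha>1$, there are binary softmax networks of constant in-degree, with $\sum_uC_{vu}\le\alpha$, on which exact sampling of one node needs $n^{\Omega(1)}$ expected queries.
2. For every $\alpha\in(0,1)$ and even $\Delta\ge4$, any exact sampler for the class in Theorem 5(1), with $K=1$ and $b=1/3$, needs at least $\alpha\sqrt\Delta/6$ expected queries on some network.

## 6 Conclusion

The path sums that bound truncation error can also cancel it. This gives exact local sampling in directed graphical models throughout the Dobrushin regime, with no assumption on conditioned laws or neighborhood growth. The constants are large: for general kernels they are quasi-polynomial in $\Delta$ and grow at least exponentially in $1/(1-\alpha)$. We leave open whether polynomial dependence on $\Delta$ is possible, whether the ratio condition can be dropped, and whether $k$ nodes can be sampled jointly in time $O(k)$.

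## Appendix A. Related work

The closest results concern undirected models. The paper arXiv:2612.19537 gives a constant-time exact sampler for the bounded-degree hard-core model below the uniqueness threshold. The paper arXiv:2612.31093 obtains exact local sampling from coupling independence, and shows that under this hypothesis alone the cost can be superpolynomial in the degree. Chen et al. (2024) derive deterministic approximate counting from the same hypothesis. Coupling independence covers undirected models beyond Dobrushin's condition but fails for the networks of Appendix E.1, so those results and ours do not imply each other.

For Ising models, the sampler of Liu, Wang and Yin (2026) covers roughly $\Delta|J|\le1/4$. De Sa, Chen and Wong (2018) subsample factors to make individual Gibbs updates cheap. For Bayesian networks without extreme probabilities, Dagum and Luby (1997) give randomized inference with bounded evidence, at a cost that grows with the network.

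Several of our tools are borrowed:

- Path sums, the weighted certificate, the matrix $H^\pi$ and inequality (2) are taken from Chakraborty et al. (2026), who build on Dobrushin's method.
- Identity (1) is the device behind weak derivatives (Pflug, 1996). Letting children read different values resembles path-specific effects (Pearl, 2001).
- Decoupling distant variables inductively is standard in cluster expansions (Brydges, 1984). Sampling a Neumann series by a random walk is due to von Neumann and Ulam.
- Correcting an approximate law by a small residual appears in Bernoulli factories (Nacu and Peres, 2005) and in arXiv:2612.31093.
- Chen et al. (2026) showed that local samplers with geometric tails can beat the Monte Carlo rate.
- Lemma 3 combines Stein's exchangeable pairs with iterated bias correction, in the spirit of Koltchinskii and Zhilova (2021).
- The lower bounds use the decision-tree argument of O'Donnell and Servedio (2007). Influence-based query bounds also appear in arXiv:2612.31093.

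## Appendix B. Proofs from Section 3

### B.1 Proof of Proposition 1

Split $i$ as an origin. If all its children read $Z_i^+$, the expected readout is $V(F,R)$. If all read $Z_i^-$, it is $V(F,R\cup\{i\})$.

More generally, suppose the nodes of a directed path from $i$ to $u$ have been split, and only the readings of $u$'s children remain unspecified. Let $V_u^\pm$ be the expected readout when all these children read $Z_u^\pm$. For a child $v$, let $V_{u,v}^\pm$ be the expected readout when smaller children read $Z_u^+$, larger children read $Z_u^-$, and $v$ reads $Z_u^\pm$. Telescoping gives
$$V_u^+-V_u^-=\sum_{v:\,u\in\mathrm{pa}(v)}\big(V_{u,v}^+-V_{u,v}^-\big).$$

Every child $v$ is larger than $u$. It is therefore neither in $R$ nor on the path built so far. There are two cases.

If $v$ is an anchor of $F$, it reads a single value from $u$, since $u$ is not on $F$. The terms $V_{u,v}^\pm$ are then $V(F\cup\{\gamma\},R)$ for the two signs of the path attached to $v$.

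Otherwise, the two networks differ only in the kernel of $v$, and the difference of these kernels is the vector $d$ of rule 4. An expectation in a Bayesian network is linear in each kernel. Moreover, giving $v$ the kernel $\rho^\pm$ is the same as splitting $v$ and letting all its children read $Z_v^\pm$. By (1),
$$V_{u,v}^+-V_{u,v}^-=C_{vu}\big(V_v^+-V_v^-\big).$$
If $C_{vu}=0$, the term vanishes.

Apply the same expansion at $v$. Labels increase, so the recursion ends. Each signed path in the statement occurs once, with coefficient $\sigma(\gamma)c(\gamma)$. ∎

### B.2 Proof of Theorem 2

Let $\mathcal F_j$ be the set of admissible forests whose origins are all smaller than $j$. Put $R_F^{<j}=R_F\cap\{1,\dots,j-1\}$. We show by induction on $j$ that
$$\mathbb Ef(X_A)=\sum_{F\in\mathcal F_j}\sigma(F)c(F)V(F,R_F^{<j}).$$
For $j=1$ the only term is $V(\emptyset,\emptyset)$, and $j=n+1$ is the theorem.

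Fix $F\in\mathcal F_j$. If $j\notin R_F$, then $R_F^{<j+1}=R_F^{<j}$ and its term is unchanged. If $j\in R_F$, Proposition 1 gives
$$V(F,R_F^{<j})=V(F,R_F^{<j+1})+\sum_\gamma\sigma(\gamma)c(\gamma)V(F\cup\{\gamma\},R_F^{<j}).$$
Each $\gamma$ has origin $j$. Its nodes are at least $j$, and its anchors keep only nodes larger than $j$. Hence $F\cup\{\gamma\}$ is admissible and $R_{F\cup\{\gamma\}}^{<j+1}=R_F^{<j}$.

Conversely, take an admissible forest whose largest origin is $j$. No path is attached to the path with that origin. Removing it leaves a forest $F\in\mathcal F_j$ with $j\in R_F$. Thus each member of $\mathcal F_{j+1}\setminus\mathcal F_j$ arises exactly once. ∎

## Appendix C. Proofs from Section 4

We prove Lemma 3. Fix $v$ with $S_v>0$, since otherwise its kernel is constant. Let $\phi(y)=\mathrm{softmax}(h_v/\tau+y)$. Draw $u$ with probability $L_{vu}w_u/S_v$ and set
$$Y=\frac{S_v}{\tau L_{vu}w_u}W_{vu}(x_u).$$
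Then $P_v(\cdot\mid x)=\phi(\mu)$, where $\mu=\mathbb EY$. Assumption 1 gives $S_v\le2\tau\alpha w_v$. Hence $Y$ lies in the cube $Q=[-2K,2K]^q$, and changing $x_u$ changes $Y$ by at most $2\alpha w_v/w_u$ in sup norm.

**One step of bias correction.** Let $Y_1,\dots,Y_m,Y'$ be independent copies of $Y$, and let $\bar Y$ be the mean of the first $m$. Put $\zeta=Y'-Y_1$, and let $s,t$ be independent and uniform on $[0,1]$. For a smooth function $G$, define the random function
$$(\mathcal RG)(y)=-\frac t{2m}\,D^2G\big((1-t)y+t(\bar Y+s\zeta/m)\big)[\zeta,\zeta].$$
We claim that
$$G(\mu)=\mathbb EG(\bar Y)+\mathbb E(\mathcal RG)(\mu).\tag{3}$$

For fixed $t$, let $U_t=(1-t)\mu+t\bar Y$ and $\psi(t)=\mathbb EG(U_t)$. By symmetry of the $Y_j$ and independence of $Y'$, we have $\psi'(t)=-\mathbb E\,DG(U_t)[\zeta]$. Exchanging $Y_1$ and $Y'$ gives $\psi'(t)=\mathbb E\,DG(U_t+t\zeta/m)[\zeta]$. Averaging the two expressions,
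$$\psi'(t)=\frac t{2m}\,\mathbb E\,D^2G(U_t+st\zeta/m)[\zeta,\zeta].$$
Integrating over $t$ proves (3).

**Iteration.** Use independent operators $\mathcal R_1,\mathcal R_2,\dots$ with block sizes $m_r=Nr^2$ and block means $\bar Y^{(r)}$. Set
$$G_0=\phi,\qquad G_r=\mathcal R_rG_{r-1},\qquad T_r=G_r(\bar Y^{(r+1)}).$$
By the chain rule, for $r\ge1$,
$$T_r=\beta_r\,D^{2r}\phi(y_*)[\zeta_1,\zeta_1,\dots,\zeta_r,\zeta_r],\qquad|\beta_r|\le(2N)^{-r}(r!)^{-2}.$$
Here $y_*$ is a convex combination of the sampled copies of $Y$. Its coefficients and $\beta_r$ do not depend on $x$. The entries of $T_r$ sum to zero.

For real $y$ and complex $\xi$ with $\|\xi\|_\infty\le\frac12$, we have $\mathrm{Re}\,e^{\xi_a}\ge e^{-1/2}\cos\frac12$. Therefore $|\phi_a(y+\xi)|\le4\phi_a(y)$. Cauchy's estimate on a polydisc of radius $1/(2j)$ gives
$$|D^j\phi_a(y)[\xi_1,\dots,\xi_j]|\le4(2j)^j\phi_a(y)\prod_i\|\xi_i\|_\infty .$$
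We use this with $j\in\{2r,2r+1\}$ and directions of norm at most $4K$. For these orders, $j^j\le e^jj!\le e^j12^r(r!)^2$. Also, $\phi_a$ varies on $Q$ by a factor of at most $e^{8K}$. So there is a constant $B=B(K)$ such that, for $r\ge1$:

- Each entry satisfies $|T_{r,a}|\le(B/N)^r\phi_a(\bar Y^{(1)})$.
- Changing one of the $2r$ samples that enter the $\zeta_i$ changes $T_r$ by at most $(B/N)^r$ in total variation. This follows from the first bound.
- Changing any other sample changes $T_r$ by at most $(B/N)^r$ times that sample's coefficient in $y_*$. This uses the derivative of order $2r+1$.

The influence bounds of $T_r$ thus sum to at most $(2r+1)(B/N)^r$. The first bound also applies to $G_r(\mu)$. For $N>B$, iterating (3) therefore gives $\phi(\mu)=\sum_{r\ge0}\mathbb ET_r$.

**The random kernel.** Take $N=\lceil96BK/g\rceil$. Draw $r\ge1$ with probability $\pi_r=15\cdot16^{-r}$, draw the parents and uniforms of the first $r+1$ blocks, and put
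$$P_v^\omega(\cdot\mid x)=T_0+T_r/\pi_r .$$
Its mean is $P_v(\cdot\mid x)$. Its entries sum to one and lie between $\frac12$ and $\frac32$ times those of $T_0=\phi(\bar Y^{(1)})$. So it is a kernel, and property 3 holds.

By (2), a first-block sample with parent $u$ has influence at most $\alpha w_v/(Nw_u)$ on $T_0$. For a parent sampled several times, we add the bounds. The weighted total influence is at most
$$\alpha w_v+K(48B/N)^r\le\alpha w_v+g/2\le\tfrac{1+\alpha}2w_v,$$
which is property 1.

The kernel has at most $2N(r+1)^3$ parents, so all moments of this number are bounded. Once $y_*$ and the $\zeta_i$ are formed, $T_r$ can be evaluated in time $O(q9^r)$, using power series in $r$ variables truncated at degree two in each. Since $\sum_r\pi_r9^r<\infty$, property 2 follows. ∎

## Appendix D. Proofs from Section 5

### D.1 Proof of Theorem 4

**The proposals are well defined.** Since $\theta\le g/4$, we have $\alpha^{\ell-1}e^{2\theta\ell}\le e\cdot e^{-g\ell/2}$. Also $\ell e^{-g\ell/4}\le4/(eg)$. Hence
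$$\sum_{\ell>\kappa_v}\ell p_\ell\le\frac{32D_vK}{\theta g^2}e^{-g\kappa_v/4}\le1.\tag{4}$$
In particular $\sum_\ell p_\ell\le1$. The step probabilities of the walk sum to at most one by Assumption 1.

**The law of the forest.** Given the length $\ell$, the factors $w$ cancel along the walk. A specified path is therefore accepted with probability $c(\gamma)/(D_vK\alpha^{\ell-1})$. By Poisson splitting, the number of copies of a signed path $\gamma$ proposed at $v$ is Poisson with mean $c(\gamma)e^{2\theta\ell}$, independently of the other paths and of the failures.

The probability that $v$ produces exactly a specified set of distinct signed paths, with no failure, is thus $e^{-\theta}\prod_\gamma c(\gamma)e^{2\theta\ell(\gamma)}$. A nonempty admissible forest has $|F|+1$ anchors, and all its paths have permitted lengths. Accounting for the conditioning at $\star$,
$$\Pr[F]=\frac{e^{-\theta(|F|+1)}\,c(F)\,e^{2\theta|F|}}{1-e^{-\theta}}=\frac{c(F)\,e^{\theta|F|}}{e^\theta-1}.\tag{5}$$

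**Unbiasedness.** By (5) and Theorem 2,
$$\mathbb E[zf(x')]=\sum_{F\ne\emptyset\text{ admissible}}\sigma(F)c(F)V(F,R_F)=\mathbb Ef(X_A)-\mathbb Ef(x).$$
Taking $f=1$ gives $\mathbb Ez=0$. Since $x$ and $z$ are independent, $\mathbb E[zf(x)]=0$, and the identity follows. Also $|z|\le e^\theta-1\le\varepsilon$.

**Cost.** For an upper bound, continue after failures and count every node visited by a walk as an anchor, with multiplicity. By (4), a proposal visits at most one node on average. The readout makes at most two proposals on average, and every other anchor makes $\theta\le1/4$. So the expected number of anchors is less than four.

An anchor $v$ lists at most $D_v\Delta^{\kappa_v}$ ancestors. Each takes time $O(\Delta+q)$ to process and simulate. Substituting $\kappa_v$ gives the stated bound. ∎

### D.2 Proof of Theorem 5

**Part 1.** If $v$ has no parents, sample it directly. Otherwise run Algorithm 1 with $A=\mathrm{pa}(v)$ and $\varepsilon=b$, and form
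$$\nu=(1-z)P_v(\cdot\mid x)+zP_v(\cdot\mid x').$$
Its entries sum to one. If $z\ge0$, it is a mixture of probability vectors. If $z<0$, then $\nu(a)\ge(b-|z|)P_v(a\mid x')\ge0$. Output a draw from $\nu$. By Theorem 4, the output has law $\mathbb EP_v(\cdot\mid X_{\mathrm{pa}(v)})$, which is the law of $X_v$.

**Part 2.** Draw the kernels of Lemma 3 independently across nodes, generating each when first needed and storing it. The joint law is a product of kernels, so its average over these draws is the original joint law. Every realization satisfies Assumption 1 with $(1+\alpha)/2$ in place of $\alpha$, and has $b=e^{-8K}/3$. The correctness argument above used no bound on in-degree. The algorithm is therefore exact for every realization, and hence for the original network.

It remains to bound the cost. Let $M\ge2$ bound the mean number of parents of a drawn kernel. Labels decrease along a backward walk, so the kernels along it are independent. Given the draw at an anchor $u$, the expected number of backward walks of length between $1$ and $\kappa_u$ is at most $D_uM^{\kappa_u}$. This is polynomial in $D_u$, because $\kappa_u$ is logarithmic in $D_u$. By Lemma 3(2), listing and simulating the ancestors of a freshly drawn anchor has expected cost at most some $c_0=O_{\alpha,K}(q)$.

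Use the enlarged process from the cost bound in D.1. Let $t_u$ be the expected cost generated by an anchor at $u$, including all later anchors descending from it. Let $n_{uu'}$ be the expected number of visits to $u'$ by proposals made at $u$. By (4), $\sum_{u'}n_{uu'}\le1/4$.

Whether a walk reaches $u'$ depends only on kernels with labels above $u'$. The process started at $u'$ uses only kernels with labels at most $u'$. By independence,
$$t_u\le c_0+\sum_{u'<u}n_{uu'}t_{u'}.$$
Induction on $u$ gives $t_u\le2c_0$. The readout has the same random parent set as the target and makes at most two proposals on average. The total expected cost is $O(c_0)$. ∎

### D.3 Proof of Corollary 6

For the first two parts take $\varepsilon=1$, so that $\theta=g/4$.

**Part 1.** The probabilities in (5) sum to at most one. Hence the admissible forests with $|F|>M$ have total weight at most $e^{-\theta M}$.

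A forest can be encoded by traversing it from $\star$ and recording one of four symbols for each parent of each anchor. The symbols are: unused edge, path predecessor, attached with sign $+$, and attached with sign $-$. So there are $e^{O(M+1)}$ forests with $|F|\le M$. Each has $O(M+1)$ nodes that are not reset, and its value can be computed by exhaustive summation. The sum over these forests takes time $O(\Lambda^M)$ for a constant $\Lambda\ge e$. Take $M=\lceil\theta^{-1}\log(1/\eta)\rceil$.

**Part 2.** Compute the same sum with $M=\lfloor\log(1/\eta)/\log\Lambda\rfloor$, in time $O(1/\eta)$. By (5), the remainder is the mean of $zf(x')\mathbf 1\{|F|>M\}$, taken to be zero when the algorithm stops at step 3. This variable has absolute value at most $e^{-\theta M}$. Averaging $\lceil e^{-2\theta M}\eta^{-2}\rceil$ runs proves the claim with $\delta=2\theta/\log\Lambda$.

**Part 3.** Let $U$ be the set of query and evidence nodes, and fix an assignment $a$ on $U$. Replace each kernel in $U$ by the point mass at $a_v$. Assumption 1 still holds. By the product form of the joint law, the original probability $\Pr[X_U=a]$ equals the mean, in this modified network, of
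$$f(x)=\prod_{v\in U}P_v(a_v\mid x_{\mathrm{pa}(v)})\in[b^k,1].$$
Theorem 4 with $\varepsilon=b^k$ gives an unbiased estimate $f(x)+z(f(x')-f(x))$, which lies in $[0,2]$.

Fix the evidence and choose the query values uniformly. Accept them with probability half of this estimate, and repeat on rejection. Accepted values have the posterior law. Each trial succeeds with probability at least $b^k/2$. ∎

### D.4 Proof of Corollary 7

Start the chain at time $-T$ from a fixed state, and let $0\le f\le1$. Reset the initial nodes in increasing order, applying Proposition 1 with $F=\emptyset$. The mean of $f(X_A)$ changes by at most $kK\sum_{\ell\ge\ell_T}\alpha^{\ell-1}$, where $\ell_T\to\infty$ is the distance from time $-T$ to $\star$. The effect of the initial state therefore vanishes uniformly. Averaging over a stationary initial state shows that these finite networks converge to the stationary marginal on $A$.

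Run an algorithm on the infinite network and on the finite one with the same randomness. The runs agree until a node at time $-T$ is queried. This takes $\Omega(T)$ queries, because exploration follows edges from $\star$. The expected cost on the finite network is bounded uniformly in $T$, so the runs agree with probability tending to one. Outputs are bounded, so their laws and means converge. The cost bound passes to the limit by Fatou's lemma.

**Part 1.** Unroll the MDP with separate state and action nodes. Give the states the weights $w$, and give the actions the weights
$$w'=\Pi w/\alpha+\beta\mathbf 1,\qquad\beta=\frac{1-\lambda}{2\Delta}.$$
The action rows satisfy $\Pi w\le\alpha w'$. Since $E^{\mathrm a}\mathbf 1\le\Delta\mathbf 1$ and $\alpha^2\ge(1+\lambda)/2$, the state rows satisfy
$$E^{\mathrm s}w+E^{\mathrm a}w'\le\frac{H^\pi w}\alpha+\frac{1-\lambda}2\mathbf 1\le\frac{1+\lambda}{2\alpha}w\le\alpha w .$$
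All weights lie in $[\beta,2\Delta K_0]$. Dividing them by $\beta$ gives the stated $K$.

**Part 2.** The systematic-scan Gibbs sampler has stationary law $\mu$. Its unrolled network is a softmax network with $\tau=1$ and $W_{vu}(x)_a=J_{uv}ax$ for $a,x\in\{\pm1\}$. Thus $L_{vu}=2|J_{uv}|$ and $C_{vu}=|J_{uv}|$, so Theorem 5(2) applies with $K=1$. ∎

## Appendix E. Miscellaneous results

### E.1 Example: conditioning destroys influence decay

This example follows the mechanism of Rebeschini and van Handel (2015). Place independent uniform signs $X_i$ on the vertices of a complete $d$-ary tree of depth $h$. For each edge $ij$, add a binary child $Y_{ij}$ with
$$\Pr[Y_{ij}=1\mid x]=\tfrac12+\tfrac\alpha4x_ix_j .$$
Each of its two parents has influence $\alpha/2$, so Dobrushin's condition holds.

Given that every $Y_{ij}$ equals $1$, the signs form an Ising model on the tree with edge correlation $\alpha/2$. Changing the conditioned value of the root changes the law of each leaf by $(\alpha/2)^h$ in total variation. Any coupling of the two laws has at least $(d\alpha/2)^h$ expected disagreements. For $d>2/\alpha$ this is unbounded, so coupling independence fails at constant degree.

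### E.2 Proof of Proposition 8

In both constructions, each source node $j$ has a hidden parameter $y_j\in\{\pm1\}$, revealed only by querying $j$. Draw these parameters independently with mean $m$. For an exact sampler, let $O$ indicate the output $+1$, and let $\Phi(m)=\mathbb E_mO$. Let $I$ be the set of queried sources, and put $N=|I|$ and $S=\sum_{j\in I}y_j$.

A change of measure gives
$$\Phi(m)=\mathbb E_0\Big[O\prod_{j\in I}(1+my_j)\Big].$$
At $m=0$, the revealed signs are martingale differences, so $\mathbb E_0S^2=\mathbb E_0N$. Therefore
$$\Phi'(0)=\mathbb E_0[OS]\le\sqrt{\mathbb E_0N},\qquad\Phi''(0)=\mathbb E_0[O(S^2-N)]\le\mathbb E_0N.\tag{6}$$
A lower bound on $\mathbb E_0N$ also holds for at least one fixed choice of the parameters.

**Part 1.** Take a complete $\Delta$-ary tree of depth $h$, directed toward the root, with states $\pm1$. Leaf $j$ has mean $y_j/2$. Each internal node has conditional mean $\tanh(\alpha\bar x)$, where $\bar x$ is the average of its parents. This is a softmax network with $C_{vu}=\alpha/\Delta$.

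Let $\psi(m)$ be the mean of $\tanh(\alpha\bar x)$ when the parents are independent with mean $m$. Then $\psi(0)=0$. Using $t\tanh t\ge t^2-t^4/3$ and $\mathbb E_0\bar x^4\le3/\Delta^2$,
$$\psi'(0)=\Delta\,\mathbb E_0[\bar x\tanh(\alpha\bar x)]\ge\alpha-\alpha^3/\Delta .$$
This exceeds one for a large enough constant $\Delta$. Exact sampling of the root gives $\Phi(m)=\frac12(1+\psi^{\circ h}(m/2))$. By (6),
$$\mathbb E_0N\ge\psi'(0)^{2h}/16=n^{\Omega(1)}.$$

**Part 2.** Take $\Delta$ deterministic sources with states $y_j$, and one child with $P(+1\mid x)=\frac14+\frac\alpha2\max(\bar x,0)$. Each influence is at most $\alpha/\Delta$, and all entries of the child's kernel lie in $[\frac14,\frac34]$. With $B\sim\mathrm{Bin}(\Delta,\frac{1+m}2)$, exactness gives
$$\Phi(m)=\tfrac14+\tfrac\alpha\Delta\,\mathbb E\big(B-\tfrac\Delta2\big)_+ .$$
Differentiate twice and use $\binom{2r}r4^{-r}\ge1/(2\sqrt r)$ to obtain
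$$\Phi''(0)=\frac{\alpha(\Delta-1)}4\Pr\big[\mathrm{Bin}(\Delta-2,\tfrac12)=\tfrac\Delta2-1\big]\ge\frac{\alpha(\Delta-1)}{4\sqrt{2(\Delta-2)}}\ge\frac{\alpha\sqrt\Delta}6 .$$
The claim follows from (6). The same bound applies to the number of parents read by any exact simulation of this single kernel, which is the obstruction stated in the introduction. ∎
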